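# Collider Faithfulness: Sharp Conditions for Parameter Minimality with and without Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam (2023) proved that a restricted-faithful DAG has fewer multinomial parameters than every non-equivalent Markovian DAG. He expected his hierarchy of causal razors to extend to maximal ancestral graphs (MAGs). We show that it does not. A restricted-faithful MAG on $n$ binary variables can have $(1-o(1))2^n$ parameters while a Markovian DAG has at most $n^4$. We then prove the hierarchy for all MAGs under a new razor, *collider faithfulness*, which for DAGs is strictly weaker than restricted faithfulness. This razor is optimal, graph by graph, among razors that demand dependence along a subpath-closed family of paths containing the edges. We also settle Lam's conjecture on parameterizing sets, identify the weakest structural razor that gives parameter minimality for large state spaces, and show that frugality and parameter minimality can diverge exponentially for binary DAGs.

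## 1 Introduction

When several causal hypotheses fit the data equally well, a score-based search prefers the least complex. For discrete data, complexity is usually the number of parameters, as in the Bayesian information criterion (BIC). We would therefore like to know which assumptions make the true graph the one with the fewest parameters.

Lam (2023) studied this question within a comparison of assumptions that he called *causal razors*. For directed acyclic graphs (DAGs) and a multinomial distribution $P$, his Corollary 5.5 states that
$$\mathsf{CFC}(P)\subseteq\mathsf{ResF}(P)\subseteq\mathsf{uParamM}(P)\subseteq\mathsf{ParamM}(P)\subseteq\mathsf{PM}(P)\subseteq\mathsf{SGSM}(P)\subseteq\mathsf{CMC}(P).\tag{1}$$
The central link is the second: the restricted faithfulness of Ramsey et al. (2006) implies unique parameter minimality. Lam also showed that the sparsest Markovian DAG need not have the fewest parameters, by an example in which it has 37 and a rival has 35. He conjectured that a razor based on minimal classes of parameterizing sets lies between restricted faithfulness and parameter minimality. He further expected all of his logical results to extend to MAGs, which allow latent confounders.

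Several non-parametric razors have been carried over to that setting. Zhalama et al. (2019) extend adjacency faithfulness and edge minimality, and Teh et al. (2024) compare minimality conditions over MAGs. Closest to our question, Bernstein et al. (2020) prove that a restricted-faithful MAG is the sparsest Markovian MAG, uniquely up to Markov equivalence. None of these results counts multinomial parameters.

A small case shows the difficulty. Let the true MAG be $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$. Restricted faithfulness says nothing about the pair $1,4$, so suppose that these variables are independent given $\{2,3\}$. The DAG that orders the vertices as $2,3,1,4$ and omits only the edge between $1$ and $4$ is then Markovian. It has five edges instead of three. Yet it has fewer parameters whenever every variable has at least three values (44 against 52 in the ternary case).

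We obtain four results.

1. **A stronger hierarchy.** The chain (1) holds for all MAGs when restricted faithfulness is replaced by collider faithfulness (**Theorem 4.2**). For DAGs this weakens Lam's hypothesis. The theorem also settles his conjecture.
2. **Optimality.** We characterize the independence models under which a MAG is parameter-minimal for all large state spaces (**Theorem 5.1**). For every MAG, we then determine exactly which path-based razors guarantee parameter minimality. They are the ones that entail collider faithfulness (**Theorem 5.4**).
3. **Failure of the expected extension.** Faithfulness for all pairs within any fixed distance allows the true MAG to be almost saturated while a Markovian DAG has polynomially many parameters (**Theorem 5.5**).
4. **Large gaps for DAGs.** The gap of 37 against 35 becomes $(1-o(1))2^n$ against $O(n^2\log^2n)$, using only binary variables (**Theorem 5.6**).

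**Section 2** fixes terminology and **Section 3** defines the razors. **Section 4** proves the hierarchy. **Section 5** contains the optimality results and the counterexamples. **Section 6** draws the consequences for scoring, and **Section 7** discusses what remains open. The longer proofs and the constructions are in the **Appendix**.

## 2 Basic Terminologies

Let $V$ be a set of $n$ vertices, with a random variable $X_v$ for each $v\in V$. For a joint distribution $P$, let $\mathtt I(P)$ be its set of conditional independencies (CIs) $\langle A,B\mid Z\rangle$. We call $P$ *multinomial* if each $X_v$ has a finite range of size $r(v)\ge2$. Its marginal mass function on $A$ is then written $p_A$.

An *acyclic directed mixed graph* (ADMG) has directed and bidirected edges, no loops and no directed cycles. The set $\mathrm{an}(S)$ of ancestors of $S$ includes $S$, and $A$ is *ancestral* if $\mathrm{an}(A)=A$. A *walk* may repeat vertices, whereas a *path* may not. We identify a path with its reversal.

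An interior occurrence of a vertex on a walk is a *collider* if both incident edges have arrowheads there, and a *non-collider* otherwise. A *collider walk* has no non-colliders, so single edges count. A collider walk between distinct vertices can be shortened to a collider path between them by deleting the stretches between repeated vertices.

Vertices $a,b\notin Z$ are *m-connected* given $Z$ if some path between them has no non-collider in $Z$ and all its colliders in $\mathrm{an}(Z)$. Otherwise they are *m-separated*. Sets are m-separated if their members are pairwise m-separated. Let $\mathtt I(G)$ be the set of m-separations of $G$. We call $G$ *Markovian* if $\mathtt I(G)\subseteq\mathtt I(P)$, and we call $G$ and $H$ *equivalent* if $\mathtt I(G)=\mathtt I(H)$.

A *MAG* is an ADMG in which no bidirected edge joins a vertex to one of its ancestors, and every non-adjacent pair is m-separated by some set. We do not consider undirected edges. Every DAG is a MAG.

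For an ancestral set $A$, let $G^A$ be the undirected graph on $A$ that joins two vertices when $G$ has a collider path between them inside $A$. By a *clique* we mean any set of pairwise adjacent vertices.

**Fact 2.1** (Richardson, 2003). *In an ADMG $G$, disjoint sets $B$ and $C$ are m-separated by $Z$ if and only if $Z$ separates them in $G^A$, where $A=\mathrm{an}(B\cup C\cup Z)$.*

Factorization implies the undirected global Markov property. We therefore have the following **factorization criterion**: $G$ is Markovian if, for every ancestral $A$, the function $p_A$ is a product of factors that each depend only on a clique of $G^A$.

A non-empty set $S$ is a *parameterizing set* of $G$ if there is no $\langle a,b\mid Z\rangle\in\mathtt I(G)$ with $\{a,b\}\subseteq S\subseteq Z\cup\{a,b\}$. The class $\mathfrak S(G)$ of these sets was studied by Hemmecke et al. (2012) for DAGs, and by Hu and Evans (2020) and Andrews et al. (2022) for mixed graphs. **Fact 2.1** gives
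$$S\in\mathfrak S(G)\iff S\text{ is a clique of }G^{\mathrm{an}(S)}.\tag{2}$$
Indeed, if $a,b\in S$ are not adjacent in $G^{\mathrm{an}(S)}$, then $\mathrm{an}(S)\setminus\{a,b\}$ m-separates them. If they are adjacent, they remain so in $G^A$ for every ancestral $A\supseteq S$.

**Fact 2.2.**

(a) (Richardson and Spirtes, 2002; Hu and Evans, 2020, Section 3.3) *Every ADMG is equivalent to a MAG.*

(b) (Hu and Evans, 2020, Theorem 3.2 and Proposition 3.3) *Two MAGs are equivalent if and only if they have the same parameterizing sets.*

(c) (Evans and Richardson, 2014, with the same Proposition 3.3) *The number of parameters of the multinomial Markov model of a MAG $G$ is*
$$|\mathtt{param}(G)|=\sum_{S\in\mathfrak S(G)}\mu(S),\qquad\text{where }\ \mu(S)=\prod_{v\in S}(r(v)-1).\tag{3}$$

For a DAG, (3) equals the usual count $\sum_v(r(v)-1)\prod_{u\in\mathrm{pa}(v)}r(u)$ (Lam, 2023, Corollary D.4).

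## 3 Structural Causal Razors

A razor is *structural* if it depends on $P$ only through $\mathtt I(P)$. Classes are formed over MAGs unless we say that they are formed over DAGs.

Let $\mathsf{CMC}(P)$ be the class of Markovian graphs. A Markovian graph $G$ is

- *faithful* ($\mathsf{CFC}$) if $\mathtt I(G)=\mathtt I(P)$;
- *adjacency-faithful* if adjacent vertices are dependent given every set of other vertices;
- *frugal* if no Markovian graph has fewer edges;
- *param-minimal* ($\mathsf{ParamM}$) if no Markovian graph has fewer parameters;
- *P-minimal* ($\mathsf{PM}$) if no Markovian $H$ has $\mathtt I(G)\subsetneq\mathtt I(H)$;
- *SGS-minimal* ($\mathsf{SGSM}$) if no member of $\mathsf{CMC}(P)$ is a proper subgraph of $G$.

The prefix "u" adds the requirement that all graphs in the class be equivalent.

A DAG is *restricted-faithful* ($\mathsf{ResF}$) if it is adjacency-faithful and satisfies two further clauses for every path $a-c-b$ with $a,b$ non-adjacent. If $c$ is a collider, $a$ and $b$ are dependent given every set containing $c$. If $c$ is a non-collider, they are dependent given every set omitting $c$.

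Call a Markovian MAG *$k$-faithful* if $\mathtt I(G)$ contains every $\langle a,b\mid Z\rangle\in\mathtt I(P)$ for which $a$ and $b$ are at distance at most $k$ in the skeleton. For MAGs, the restricted faithfulness of Bernstein et al. (2020, Definition 1) imposes this requirement on the endpoints of edges, of two-edge paths and of discriminating paths. The endpoints of a discriminating path have a common neighbor, so their razor is exactly 2-faithfulness. Their Theorem 1 thus says that every 2-faithful MAG is u-frugal.

We state the new razors in Lam's three-part format. A collider walk between distinct vertices $a,b\notin Z$ is *anchored in $Z$* if each of its vertices is an ancestor of a vertex that lies both on the walk and in $Z\cup\{a,b\}$.

> **Definition 3.1** (Collider faithfulness).
> - *[property]* A Markovian graph is collider-faithful if $\langle a,b\mid Z\rangle\notin\mathtt I(P)$ whenever some collider walk between $a$ and $b$ is anchored in $Z$.
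> - *[class]* $\mathsf{ColF}(P)$ consists of these graphs.
> - *[razor]* The true graph belongs to $\mathsf{ColF}(P)$.

In a DAG, a collider walk between distinct vertices is either an edge or of the form $a\to c\leftarrow b$. The latter is anchored in $Z$ exactly when $c\in Z$. Hence, for DAGs, collider faithfulness is restricted faithfulness without its non-collider clause. For MAGs, the importance of longer collider paths goes back to Zhao et al. (2005), who used them to characterize equivalence.

The next razor formalizes the one that Lam proposed in his conjecture.

> **Definition 3.2** (Set-minimality).
> - *[property]* A Markovian $G$ is set-minimal if no Markovian $H$ has $\mathfrak S(H)\subsetneq\mathfrak S(G)$.
> - *[class]* $\mathsf{SetM}(P)$ consists of these graphs, and $\mathsf{uSetM}(P)$ is its unique variant.
> - *[razor]* The true graph belongs to $\mathsf{SetM}(P)$, respectively $\mathsf{uSetM}(P)$.

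> **Definition 3.3** (Dominance).
> - *[property]* A Markovian $G$ is dominant if, for every Markovian $H$, each member of $\mathfrak S(G)\setminus\mathfrak S(H)$ is contained in a member of $\mathfrak S(H)\setminus\mathfrak S(G)$.
> - *[class]* $\mathsf{Dom}(P)$ consists of these graphs.
> - *[razor]* The true graph belongs to $\mathsf{Dom}(P)$.

Finally, we need a general way of restricting faithfulness to chosen paths. A path between $a,b\notin Z$ is *active given $Z$* if it has no non-collider in $Z$ and all its colliders lie in $\mathrm{an}(Z\cup\{a,b\})$. By **Fact 2.1**, an active path exists exactly when $a$ and $b$ are m-connected given $Z$.

A *path family* of $G$ is a set $\Pi$ of paths that contains every edge and is closed under taking subpaths. A Markovian $G$ is *$\Pi$-faithful* if $\langle a,b\mid Z\rangle\notin\mathtt I(P)$ whenever some path in $\Pi$ between $a$ and $b$ is active given $Z$. The smallest path family gives adjacency faithfulness, and the largest gives faithfulness.

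## 4 Logical Hierarchy with Latent Variables

Lam's proof of (1), which he credits in outline to Bryan Andrews, shows that the parameterizing sets of the true DAG belong to every Markovian DAG. We keep this strategy and identify exactly when the containment holds.

**Lemma 4.1.** *Let $a,b\notin Z$ be distinct vertices of a MAG $G$. Some collider walk between $a$ and $b$ is anchored in $Z$ if and only if some $S\in\mathfrak S(G)$ satisfies $\{a,b\}\subseteq S\subseteq Z\cup\{a,b\}$.*

*Proof.* Given an anchored walk, let $S$ be the set of its vertices in $Z\cup\{a,b\}$. The walk lies in $\mathrm{an}(S)$, and any two members of $S$ are joined by a subwalk. So $S\in\mathfrak S(G)$ by (2).

Conversely, given $S$, let $D$ be the set of vertices of $A=\mathrm{an}(S)$ with no child in $A$. Then $D\subseteq S$ and $\mathrm{an}(D)=A$. Every edge inside $A$ that meets a vertex of $D$ has an arrowhead there. Fix $w\in D$. By (2), every other member of $S$ is joined to $w$ by a collider path in $A$. Use these paths to go from $a$ to $w$, then to each other member of $D$ and back to $w$, and finally to $b$. All junctions lie in $D$, so this is a collider walk. It visits all of $D$ and stays in $\mathrm{an}(D)$, so it is anchored in $Z$. $\square$

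**Theorem 4.2.** *The following statements hold over MAGs, and also over DAGs.*

(a) *For any distribution $P$, a Markovian $G$ is collider-faithful if and only if $\mathfrak S(G)\subseteq\mathfrak S(H)$ for every Markovian $H$. Consequently $\mathsf{ColF}(P)=\mathsf{uSetM}(P)$.*

(b) *For any multinomial distribution $P$,*
$$\mathsf{CFC}(P)\subseteq\mathsf{ColF}(P)\subseteq\mathsf{uParamM}(P)\subseteq\mathsf{ParamM}(P)\subseteq\mathsf{SetM}(P)\subseteq\mathsf{PM}(P)\subseteq\mathsf{SGSM}(P)\subseteq\mathsf{CMC}(P).$$

*Proof.* For (a), suppose that $H$ is Markovian and $S\in\mathfrak S(G)\setminus\mathfrak S(H)$. Then some $\langle a,b\mid Z\rangle\in\mathtt I(H)\subseteq\mathtt I(P)$ has $\{a,b\}\subseteq S\subseteq Z\cup\{a,b\}$. By **Lemma 4.1**, $G$ is not collider-faithful.

Conversely, if $G$ is not collider-faithful, the lemma supplies $S\in\mathfrak S(G)$ and such a CI of $P$. Following Lam et al. (2022), order the vertices as $Z$, $a$, $b$ and then the rest. Let $H$ be the complete DAG for this order with $a\to b$ deleted. It is Markovian, and $\langle a,b\mid Z\rangle\in\mathtt I(H)$. Hence $S\notin\mathfrak S(H)$.

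A finite partially ordered set has a least element exactly when it has a unique minimal element. With **Fact 2.2**(b), this gives $\mathsf{ColF}(P)=\mathsf{uSetM}(P)$.

For (b), note that $\mathtt I(H)\subseteq\mathtt I(G)$ implies $\mathfrak S(G)\subseteq\mathfrak S(H)$. By **Fact 2.2**(b), the second containment is strict if the first is. This gives $\mathsf{CFC}\subseteq\mathsf{ColF}$ and $\mathsf{SetM}\subseteq\mathsf{PM}$.

All weights in (3) are positive, so $\mathfrak S(G)\subsetneq\mathfrak S(H)$ implies $|\mathtt{param}(G)|<|\mathtt{param}(H)|$. This gives $\mathsf{ParamM}\subseteq\mathsf{SetM}$. With (a) and **Fact 2.2**(b), it also gives $\mathsf{ColF}\subseteq\mathsf{uParamM}$.

A MAG that is a proper subgraph of $G$ retains all m-separations of $G$ and separates an additional pair. So $\mathsf{PM}\subseteq\mathsf{SGSM}$. The other inclusions hold by definition. $\square$

**Example 4.3.** *Over DAGs, collider faithfulness is strictly weaker than restricted faithfulness, and it does not imply u-frugality.*

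Take the distribution of Lam's Example 5.6, whose only CIs are $\langle1,3\mid\varnothing\rangle$ and $\langle1,3\mid\{2\}\rangle$. The chain $1\to2\to3$ is collider-faithful but violates the non-collider clause. The collider $1\to2\leftarrow3$ is Markovian and equally sparse. Ramsey et al. (2006) already observed that BIC prefers the chain in this situation. $\square$

We can now answer Lam's conjecture in both of its readings. For the unique variant it is true, since over DAGs $\mathsf{ResF}\subseteq\mathsf{uSetM}\subseteq\mathsf{uParamM}$. Without uniqueness it is false, because set-minimality is strictly weaker than param-minimality. To see the strictness, note that the two-element parameterizing sets are the adjacent pairs, so every u-frugal DAG is set-minimal. **Theorem 5.6** gives u-frugal DAGs that are not param-minimal.

## 5 Parameter Minimality

We next ask how much of collider faithfulness is needed. Call a multinomial distribution $Q$ on $V$ a *twin* of $P$ if $\mathtt I(Q)=\mathtt I(P)$. Twins may have different ranges, but no structural razor can tell them apart.

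**Theorem 5.1.** *Let $P$ be multinomial and let $G$ be a Markovian MAG. The following are equivalent:*

(a) *$G\in\mathsf{Dom}(P)$;*

(b) *$G\in\mathsf{uParamM}(Q)$ for every twin $Q$ whose ranges all have more than $2n$ values;*

(c) *$G\in\mathsf{ParamM}(Q)$ for every such twin.*

*If* (a) *fails and $P$ is strictly positive, then* (c) *fails for a strictly positive twin.*

*Proof.* See **Appendix A**. $\square$

Thus every structural razor that guarantees param-minimality implies dominance, and dominance suffices for large ranges. Its definition, however, quantifies over all rival graphs. The next theorem constructs a rival from a single unfaithful CI.

**Theorem 5.2.** *Let $P$ be multinomial and let $G$ be a Markovian MAG. Suppose that $S\in\mathfrak S(G)$ contains distinct vertices $a,b$ with*
$$\langle a,b\mid\mathrm{an}(S)\setminus\{a,b\}\rangle\in\mathtt I(P).$$
*Then $G\notin\mathsf{Dom}(P)$.*

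*Proof.* See **Appendix B**. $\square$

**Corollary 5.3.** *Let $P$ be multinomial and let $G$ be a Markovian MAG with only bidirected edges. Then $G$ is param-minimal for every twin of $P$ if and only if it is faithful.*

*Proof.* Faithfulness suffices by **Theorem 4.2**. If it fails, there are vertices $a,b$ with $\langle a,b\mid Z\rangle\in\mathtt I(P)\setminus\mathtt I(G)$. In $G$, every set is ancestral and every path is a collider path. So $a$ and $b$ lie in one component $S$ of the subgraph induced by $Z\cup\{a,b\}$, and $S\in\mathfrak S(G)$. Since $G$ is Markovian, $X_S$ is independent of $X_{Z\setminus S}$. It follows that $\langle a,b\mid S\setminus\{a,b\}\rangle\in\mathtt I(P)$. Now apply **Theorems 5.2** and **5.1**. $\square$

For bidirected graphs, then, no structural weakening of faithfulness guarantees param-minimality. For arbitrary MAGs we can classify all the path-based weakenings.

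**Theorem 5.4.** *Let $\Pi$ be a path family of a MAG $G$. The following are equivalent:*

(a) *$G\in\mathsf{uParamM}(P)$ for every multinomial $P$ to which $G$ is $\Pi$-faithful;*

(b) *$G\in\mathsf{ParamM}(P)$ for every strictly positive multinomial $P$ to which $G$ is $\Pi$-faithful;*

(c) *for every collider path of $G$, with vertex set $S$, some collider path in $\Pi$ has the same endpoints and lies in $\mathrm{an}(S)$;*

(d) *$G\in\mathsf{ColF}(P)$ for every $P$ to which $G$ is $\Pi$-faithful.*

*Proof.* See **Appendix C**. $\square$

For a DAG, condition (c) asks $\Pi$ to contain each unshielded collider $a\to c\leftarrow b$ for which no proper ancestor of $c$ is a common child of $a$ and $b$. Paths with at most two edges therefore always suffice. For a bidirected graph, the paths with at most $k$ edges suffice exactly when there is no induced path with $k+1$ edges.

We now turn to the counterexamples. The necessity proofs above enlarge the ranges of some variables. The following failures occur with binary variables only. Recall that no graph on $n$ binary variables has more than $2^n-1$ parameters.

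**Theorem 5.5.** *Fix $k\ge2$. For infinitely many $n$, there are a strictly positive distribution $P$ on $n$ binary variables, a $k$-faithful MAG $G$ and a Markovian DAG $H$ such that*
$$|\mathtt{param}(G)|\ge\Big(1-\frac1{\log_2n}\Big)2^n\qquad\text{and}\qquad|\mathtt{param}(H)|\le n^{k+2}.$$
*Moreover, $P$ is generated by a DAG with latent variables whose MAG is $G$.*

*Proof.* See **Appendix D.1**. $\square$

With $k=2$, the true MAG is restricted-faithful but not param-minimal. So (1) does not extend to MAGs.

**Theorem 5.6.** *Form all classes over DAGs. Each of the following occurs, for infinitely many $n$, for some strictly positive distribution on $n$ binary variables and some adjacency-faithful, u-frugal DAG $G$.*

(a) *$G$ has at least $(1-1/n)2^n$ parameters, while a Markovian DAG has $O(n^2\log^2n)$.*

(b) *$G$ has at most $5n$ edges, while every param-minimal DAG has at least $(1/8-o(1))n^2$.*

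*Proof.* See **Appendix D.2**. $\square$

## 6 Algorithmic Implications

Suppose that we have $N$ independent samples from a fixed multinomial $P$. Score each graph by the maximized log-likelihood of its Markov model, minus $\lambda_N$ times a measure of complexity, where $\lambda_N\to\infty$ and $\lambda_N/N\to0$.

By the standard argument, with probability tending to one every best-scoring graph has least complexity among the Markovian graphs. The maximized log-likelihood of a Markovian graph lies between the log-likelihood of $P$ and that of the saturated model, and these differ by $O_P(1)$. The model of any other graph is a compact set omitting $P$, so by Pinsker's inequality it loses at least a constant multiple of $N$.

Hence an edge penalty recovers the true equivalence class under u-frugality, and BIC recovers it under u-param-minimality. Table 1 shows which razors deliver these conditions.

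| Razor | Implies u-frugality | Implies u-param-minimality |
|---|---|---|
| Restricted faithfulness, DAGs | Yes (Raskutti and Uhler, 2018) | Yes (Lam, 2023) |
| Restricted faithfulness, MAGs | Yes (Bernstein et al., 2020) | No (**Theorem 5.5**) |
| Collider faithfulness, DAGs or MAGs | No (**Example 4.3**) | Yes (**Theorem 4.2**) |

*Table 1: Razors and the two measures of complexity.*

Lam posed the choice between edges and parameters as a dilemma. For DAGs, assuming restricted faithfulness removes it, because both measures then select the truth. For MAGs the dilemma survives that assumption. Under the distributions of **Theorem 5.5**, exact maximization of BIC rejects the true class with probability tending to one, while the edge penalty selects it. Collider faithfulness restores the consistency of BIC, and by **Theorem 5.4** any path family that does so must entail it.

## 7 Discussions

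Collider faithfulness extends Lam's hierarchy to latent variables and weakens its hypothesis for DAGs. Its optimality holds in two senses: it is equivalent to having the least class of parameterizing sets, and it is entailed by every path family that guarantees param-minimality. It is not necessary for an individual distribution, as the u-param-minimal but non-frugal DAG in Lam's Example 5.10 shows.

Two questions remain. First, **Theorem 5.1** identifies the weakest structural razor only for large ranges, and we have not determined it for binary variables. Second, we have counted parameters in the ordinary Markov model and excluded selection bias. MAGs with undirected edges, and models that impose constraints other than CIs, need a separate analysis.

## A Proof of Theorem 5.1

**Lemma A.1.** *If $r'(v)\ge r(v)$ for all $v$, then $P$ has a twin with range sizes $r'$. The twin is strictly positive if $P$ is.*

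*Proof.* For each $v$, split one value of $X_v$ into $r'(v)-r(v)+1$ values, chosen uniformly and independently of everything else. Every marginal then has the form
$$p'_U(x'_U)=p_U(x_U)\prod_{v\in U}\kappa_v(x'_v),$$
where $x_v$ is the value from which $x'_v$ arose and $\kappa_v>0$. The factors $\kappa_v$ cancel from the equations $p'_{B\cup C\cup Z}\,p'_Z=p'_{B\cup Z}\,p'_{C\cup Z}$ that define the CIs. $\square$

*Proof of* **Theorem 5.1**. [(a)$\Rightarrow$(b)] Let $H$ be Markovian and not equivalent to $G$. By dominance and **Fact 2.2**(b), the class $\mathfrak T=\mathfrak S(H)\setminus\mathfrak S(G)$ is non-empty. Since $r(v)-1\ge2n$ for all $v$, each $T\in\mathfrak T$ satisfies
$$\sum_{S\subsetneq T}\mu(S)=\mu(T)\Big(\prod_{v\in T}\Big(1+\frac1{r(v)-1}\Big)-1\Big)\le(e^{1/2}-1)\,\mu(T)<\mu(T).$$
Every member of $\mathfrak S(G)\setminus\mathfrak S(H)$ is a proper subset of a member of $\mathfrak T$. Summing over $\mathfrak T$ and using (3) gives $|\mathtt{param}(G)|<|\mathtt{param}(H)|$.

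[(b)$\Rightarrow$(c)] This holds by definition.

[(c)$\Rightarrow$(a)] Suppose that dominance fails. Then there are a Markovian $H$ and a set $S\in\mathfrak S(G)\setminus\mathfrak S(H)$ such that every superset of $S$ in $\mathfrak S(H)$ is also in $\mathfrak S(G)$. Use **Lemma A.1** to fix range sizes above $2n$ outside $S$, and to give each member of $S$ a range of size $L+1$.

By (3), $|\mathtt{param}(G)|-|\mathtt{param}(H)|$ is a polynomial in $L$ of degree at most $|S|$. The coefficient of $L^{|S|}$ is
$$\sum_{T\supseteq S,\ T\in\mathfrak S(G)\setminus\mathfrak S(H)}\mu(T\setminus S)\ \ge\ 1.$$
So $G$ is not param-minimal for large $L$. The twin is strictly positive if $P$ is. $\square$

## B Proof of Theorem 5.2

Put $A=\mathrm{an}_G(S)$ and $W=V\setminus A$. We replace the part of $G$ on $A$ by a DAG that expresses the extra CI. We then reconnect $W$ without creating a new parameterizing superset of $S$.

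A *bridge* is a collider path of $G$ with at least one endpoint in $W$ and all interior vertices in $A$, other than a single edge inside $W$. Since $A$ is ancestral, every edge between $A$ and $W$ has an arrowhead at its end in $W$. So a bridge has an arrowhead at each of its endpoints in $W$.

Define a graph $K$ on $V$ as follows.

1. Order $A$ with $a$ and $b$ last. Direct an edge from each vertex of $A$ to each later one, omitting the edge between $a$ and $b$.
2. Keep all edges of $G$ inside $W$.
3. For each bridge between $u$ and $w\in W$, add $u\to w$ if $u\in A$, and add $u\leftrightarrow w$ if $u\in W$.

No directed edge of $K$ leads from $W$ to $A$, and the directed edges inside $W$ are those of $G$. Hence $K$ is an ADMG. All its bidirected edges lie inside $W$. If $G$ is a DAG, so is $K$.

**Lemma B.1.** *$K$ is Markovian.*

*Proof.* We check the factorization criterion for a set $B$ that is ancestral in $K$. List $B\cap W$ as $w_1,\dots,w_s$ in a topological order of $G$, and put $B_j=A\cup\{w_1,\dots,w_j\}$. In $G$, the set $B_j$ is ancestral and contains no child of $w_j$.

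Let $N_j$ be the set of neighbors of $w_j$ in $G^{B_j}$. By **Fact 2.1**, $N_j$ m-separates $w_j$ from $B_{j-1}\setminus N_j$ in $G$. Therefore
$$p_{B_s}(x)=p_A(x_A)\prod_{j=1}^sp(x_{w_j}\mid x_{N_j}),\tag{4}$$
where conditional distributions given null events are chosen arbitrarily.

Let $u\in N_j$. Take a collider path of $G$ from $u$ to $w_j$ inside $B_j$. It has an arrowhead at $w_j$. Cutting it at its vertices in $W$ divides it into bridges and edges inside $W$. Replace each bridge by the corresponding edge of $K$. This preserves all marks at vertices of $W$, so we obtain a collider path of $K$ from $u$ to $w_j$ with an arrowhead at $w_j$.

The vertices of the new path other than $u$ lie in $B\cap W$. The vertex $u$ either lies in $B\cap W$ or is a parent in $K$ of a member of that set. So the whole path lies in $B$. Two such paths join at $w_j$ to form a collider walk. Hence $N_j\cup\{w_j\}$ is a clique of $K^B$.

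In particular, the product in (4) does not involve $A\setminus B$. Summing out these variables gives
$$p_B(x)=p_{A\cap B}(x_{A\cap B})\prod_{j=1}^sp(x_{w_j}\mid x_{N_j}).$$
If $B$ omits $a$ or $b$, then $A\cap B$ is a clique of $K^B$. Otherwise $B\supseteq\mathrm{an}_K(\{a,b\})=A$. In that case the assumed CI factors $p_A$ over the two cliques $A\setminus\{a\}$ and $A\setminus\{b\}$. $\square$

**Lemma B.2.** *$S\notin\mathfrak S(K)$, and every $T\in\mathfrak S(K)$ containing $S$ belongs to $\mathfrak S(G)$.*

*Proof.* Let $T\supseteq S$. Its ancestors are the same in $G$ and $K$: they are the members of $A$ and the ancestors of $T\cap W$ within $W$. Call this set $B$.

If $T\subseteq A$, then $B=A$. On $A$, the graph $K$ is a DAG in which $a$ and $b$ are non-adjacent and have no common child. So $T\notin\mathfrak S(K)$ by (2). This covers $T=S$.

Now suppose that $T$ meets $W$ and $T\in\mathfrak S(K)$. Let $w$ be the last member of $T\cap W$ in a topological order of $G$. It has no child in $B$ in either graph. By (2), each $u\in T\setminus\{w\}$ is joined to $w$ by a collider path of $K$ inside $B$, with an arrowhead at $w$. Every edge of this path except possibly the one at $u$ is bidirected. So all its vertices other than $u$ lie in $W$, and it uses no edge from step 1.

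Replace each edge from step 3 by a bridge that produced it. Bridges have their interiors in $A\subseteq B$ and have arrowheads at their endpoints in $W$. We thus obtain a collider walk of $G$ from $u$ to $w$ inside $B$, with an arrowhead at $w$. Joining two such walks at $w$ shows that $T$ is a clique of $G^B$. By (2), $T\in\mathfrak S(G)$. $\square$

*Proof of* **Theorem 5.2**. By **Fact 2.2**(a), some MAG $H$ is equivalent to $K$. It is Markovian by **Lemma B.1**. By **Lemma B.2**, $S$ belongs to $\mathfrak S(G)\setminus\mathfrak S(H)$ and has no superset in $\mathfrak S(H)\setminus\mathfrak S(G)$. So $G$ is not dominant. $\square$

## C Proof of Theorem 5.4

Realizing one path at a time and taking independent products is a familiar method in completeness proofs (Geiger and Pearl, 1993; Meek, 1995). Here we must also control the dependencies that each path creates elsewhere.

**Lemma C.1.** *Let $\pi$ be a path between $u$ and $v$ in a MAG $G$, active given $Z$. There is a strictly positive multinomial distribution $Q$ such that:*

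(a) *$\langle u,v\mid Z\rangle\notin\mathtt I(Q)$;*

(b) *for every ancestral $A$, the marginal $q_A$ is a product of factors that each depend only on one vertex of $A$, on the endpoints of an edge inside $A$, or on the vertices of a collider subpath of $\pi$ inside $A$.*

*Proof.* We place $\pm1$-valued coordinates at the vertices, and let $X_t$ be the tuple of coordinates at $t$. A *noise* is a new independent sign with mean $1/2$.

Give each bidirected edge of $\pi$ an independent, unobserved, uniform sign. Place a coordinate $Y_t$ at each vertex $t$ of $\pi$. If $\pi$ has no arrowhead at $t$, let $Y_t$ be an independent uniform sign. Otherwise let $Y_t$ be a noise times one input for each arrowhead of $\pi$ at $t$. The input is $Y_s$ for an edge $s\to t$, and is the unobserved sign for a bidirected edge.

For each collider $c$ of $\pi$, choose a shortest directed path from $c$ to $Z\cup\{u,v\}$, possibly of length zero. It meets this set only at its last vertex. Starting from $Y_c$, place at each later vertex of this path a new coordinate, equal to the preceding one times a noise. Call the last coordinate the *terminal* of $c$. Different paths use different new coordinates even where they overlap.

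Finally, add an independent fair coin at every vertex. Each coordinate takes either value with probability at least $1/4$ given its inputs, so $Q$ is strictly positive.

For (a), suppose that $\pi$ has $s$ colliders. They cut it into $s+1$ segments, each driven by exactly one of the uniform signs. Call these signs $\lambda_0,\dots,\lambda_s$, in order. Let $M_0=Y_u$, let $M_1,\dots,M_s$ be the terminals in order, and let $M_{s+1}=Y_v$. Up to products of noises,
$$M_0=\lambda_0,\qquad M_j=\lambda_{j-1}\lambda_j\quad(1\le j\le s),\qquad M_{s+1}=\lambda_s.$$
The product of all the $M_j$ therefore has positive mean. Every non-empty proper subproduct contains some $\lambda_j$ exactly once, so it has mean zero. Hence every proper subfamily of the $M_j$ consists of independent uniform signs.

Apart from the coins, the coordinates located in $Z\cup\{u,v\}$ are exactly the $M_j$. Let $F_u$, $F_v$ and $F_Z$ be the products of those located at $u$, at $v$ and in $Z$, respectively. The subfamily located in $Z\cup\{u\}$ omits $M_{s+1}$, so $\mathbb E[F_u\mid X_Z]=0$. The CI $\langle u,v\mid Z\rangle$ would then give $\mathbb E[F_uF_vF_Z]=0$, a contradiction.

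For (b), every observed input of a coordinate at $t$ is located at a parent of $t$. So $q_A$ is the product of the conditional probabilities of the coordinates in $A$, averaged over the unobserved signs. Coins give one-vertex factors, and the new coordinates on the directed paths give edge factors.

Group the factors of the $Y_t$ by the maximal bidirected subpaths of $\pi$ inside $A$, allowing subpaths with a single vertex. Each unobserved sign occurs in at most one group, so the groups can be averaged separately. An averaged group depends only on its subpath and on those neighbors on $\pi$ that send a directed edge into it. These neighbors lie in $A$. Together with the subpath, they form a single vertex or a collider subpath of $\pi$. $\square$

*Proof of* **Theorem 5.4**. [(c)$\Rightarrow$(d)] A collider walk between $a$ and $b$ anchored in $Z$ can be shortened to a collider path inside $\mathrm{an}(Z\cup\{a,b\})$. By (c), this ancestral set also contains a collider path in $\Pi$ between $a$ and $b$. That path is active given $Z$, so $\Pi$-faithfulness gives the required dependence.

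[(d)$\Rightarrow$(a)$\Rightarrow$(b)] These follow from **Theorem 4.2**.

[(b)$\Rightarrow$(c)] Suppose that (c) fails for a collider path with endpoints $a,b$ and vertex set $S$. Put $A=\mathrm{an}(S)$. Then $S\in\mathfrak S(G)$ by (2). Also, $a$ and $b$ are non-adjacent, because $\Pi$ contains every edge.

For each $\pi\in\Pi$ and each $Z$ given which $\pi$ is active, take an independent random vector as in **Lemma C.1**. Let $X_t$ collect the coordinates at $t$ from all these vectors, and call the resulting distribution $P$. It is strictly positive. By part (b) of the lemma and the factorization criterion, $G$ is Markovian. Conditional mutual information adds over the independent vectors, so part (a) shows that $G$ is $\Pi$-faithful.

No factor of $p_A$ involves both $a$ and $b$. Otherwise a member of $\Pi$ would have a collider subpath between $a$ and $b$ inside $A$. That subpath would belong to $\Pi$, contrary to the failure of (c). Hence $\langle a,b\mid A\setminus\{a,b\}\rangle\in\mathtt I(P)$.

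By **Theorems 5.2** and **5.1**, $G$ is not param-minimal for some strictly positive twin of $P$. Since $G$ is $\Pi$-faithful to that twin, (b) fails. $\square$

## D Constructing the Examples

Both constructions perturb the uniform distribution on $\{\pm1\}^V$, a device that Evans (2018) also uses for latent variable models. Write $\chi_Y(x)=\prod_{v\in Y}x_v$, and let $\hat h(Y)$ be the uniform average of $h\chi_Y$.

**Lemma D.1.** *Let $p_\varepsilon=2^{-n}(1+\varepsilon h+O(\varepsilon^2))$ be probability mass functions on $\{\pm1\}^V$. For all sufficiently small $\varepsilon>0$, the function $p_\varepsilon$ is strictly positive, and $\langle a,b\mid Z\rangle$ fails whenever $\hat h(Y)\ne0$ for some $Y$ with $\{a,b\}\subseteq Y\subseteq Z\cup\{a,b\}$.*

*Proof.* Positivity is clear. Put $U=Z\cup\{a,b\}$. The logarithm of the marginal on $U$ is
$$-|U|\log2+\varepsilon\sum_{Y'\subseteq U}\hat h(Y')\chi_{Y'}+O(\varepsilon^2).$$
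Its coefficient at $\chi_Y$ is non-zero for small $\varepsilon>0$. Under the CI, this logarithm would be the sum of a function free of $x_a$ and a function free of $x_b$, and the coefficient would vanish. There are only finitely many choices of $U$ and $Y$. $\square$

**Lemma D.2.** *Suppose that $\{\pm1\}^d$ contains $q$ points at pairwise Hamming distance at least three. Then there are $q$ functions $\{\pm1\}^d\to[-1,1]$ with disjoint supports, each of which satisfies $\hat g(\varnothing)=0$ and $\hat g(Y)\ne0$ for all $Y\ne\varnothing$. Such points exist whenever $d\ge2$ and $q\le2^d/d^2$.*

*Proof.* For each point $y$, let $g$ equal $1$ at $y$, equal $-1/d$ at the $d$ neighbors of $y$, and vanish elsewhere. The supports are disjoint, and
$$\hat g(Y)=2^{-d}\chi_Y(y)\Big(1-\frac{d-2|Y|}d\Big)=2^{-d}\chi_Y(y)\,\frac{2|Y|}d.$$
A ball of radius two has at most $d^2$ points, so a greedy choice proves the last claim. $\square$

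We call these functions *bumps*.

### D.1 Theorem 5.5

Let $d$ be a power of two with $2^d/d^2\ge(k+1)(k+2)/2$. Put $n=2^d$ and $m=n/d$, and divide $V$ into blocks $B_1,\dots,B_m$ of size $d$. Let $G$ have a bidirected edge between any two vertices in the same block or in consecutive blocks. Non-adjacent vertices are m-separated by the empty set, so $G$ is a MAG.

**The distribution.** Let $I$ range over the non-empty intervals of $\{1,\dots,m\}$ with at most $k+1$ elements. Each index $t$ lies in at most $(k+1)(k+2)/2$ of them. Assign distinct bumps $g_{I,t}$ to the intervals containing $t$, and define
$$g_I(x)=\prod_{t\in I}g_{I,t}(x_{B_t}),\qquad p(x)=2^{-n}\prod_I\big(1+\varepsilon g_I(x)\big).$$
If two distinct intervals $I,J$ meet, then $g_Ig_J=0$. Therefore
$$p=2^{-n}\sum_{\mathcal F}\prod_{I\in\mathcal F}\varepsilon g_I,\tag{5}$$
where $\mathcal F$ ranges over the families of pairwise disjoint intervals.

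Bumps have mean zero. So averaging over the block $B_t$ deletes exactly the terms of (5) whose family covers $t$. Equivalently, it deletes the factors $1+\varepsilon g_I$ with $t\in I$. In particular, $p$ sums to one. Choose $\varepsilon\in(0,1)$ small enough for **Lemma D.1**, with $h=\sum_Ig_I$.

**$G$ is Markovian.** Given $U\subseteq V$, first average over all blocks that miss $U$. The remaining product splits over the maximal runs of consecutive blocks that meet $U$. This splitting survives averaging over the other variables outside $U$. The part of $U$ in one run induces a connected subgraph of $G$, so it is a clique of $G^U$. The factorization criterion applies.

**$G$ is $k$-faithful.** Let $a\in B_s$ and $b\in B_t$, with $s\le t$, be at distance at most $k$ and m-connected given $Z$. Then $t-s\le k$, and $Z$ meets every block strictly between $B_s$ and $B_t$. Form $Y$ from $a$, $b$ and one member of $Z$ in each such block. By **Lemma D.2**, $\hat g_I(Y)\ne0$ exactly when $I=\{s,\dots,t\}$. Hence $\hat h(Y)\ne0$, and **Lemma D.1** shows that $a$ and $b$ are dependent given $Z$.

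**The parameter counts.** Every set that meets all blocks induces a connected subgraph of $G$, so it is parameterizing by (2). A union bound gives
$$|\mathtt{param}(G)|\ge(1-m2^{-d})2^n=(1-1/d)2^n.$$

Order $V$ block by block. Let $H$ contain $u\to v$ whenever $u$ precedes $v$ and their block indices differ by at most $k$. By the averaging rule, the conditional mass function of $B_t$ given the earlier blocks is
$$2^{-d}\prod_{I:\,\max I=t}(1+\varepsilon g_I).$$
It involves only $B_t$ and the preceding $k$ blocks, so $H$ is Markovian. Each block contributes at most $2^{kd}(2^d-1)$ parameters. Hence $|\mathtt{param}(H)|\le m2^{(k+1)d}\le n^{k+2}$.

**A latent variable model.** For each interval $I$ and each $t$ with $t,t+1\in I$, take an independent uniform sign $\lambda_{I,t}$. For $t\in I$, put $\sigma_{I,t}=\lambda_{I,t-1}\lambda_{I,t}$, reading undefined signs as $1$. For a non-empty $J\subseteq I$, the mean of $\prod_{t\in J}\sigma_{I,t}$ is $1$ if $J=I$ and $0$ otherwise.

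Given the signs, draw the blocks independently, with $B_t$ having mass function
$$2^{-d}\Big(1+\sum_{I\ni t}\varepsilon^{1/|I|}\,\sigma_{I,t}\,g_{I,t}\Big).$$
This is a mass function because the bumps have mean zero, disjoint supports and absolute value at most one. Multiply over $t$, expand, and average over the signs. A term survives exactly when each interval occurring in it is chosen at all of its indices. The result is (5).

So $P$ is generated by independent latent variables of two kinds: the vector $(\lambda_{I,t})_I$, with children $B_t\cup B_{t+1}$, and the randomness used to draw each block, with that block as its children. There are no edges between observed variables. The MAG of this DAG is $G$. $\square$

### D.2 Theorem 5.6

Divide $V$ into a set $C$ of size $d$ and groups $A_1,\dots,A_m$ of size $\ell\ge2$. Suppose that $m+1$ bumps $g_0,\dots,g_m$ are available on $\{\pm1\}^C$. Put $f_t=\sum_{\varnothing\ne Y\subseteq A_t}\chi_Y$ and $h=g_0+\sum_tf_tg_t$. Since the bumps have disjoint supports,
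$$p:=2^{-n}(1+\varepsilon h)=2^{-n}(1+\varepsilon g_0)\prod_{t=1}^m(1+\varepsilon f_tg_t).$$
Choose $\varepsilon$ small enough for **Lemma D.1**. We have $\hat h(Y)\ne0$ whenever $Y$ meets $C$ and is contained in some $C\cup A_t$.

Let $G$ consist of a complete DAG on $C$ and all edges from $V\setminus C$ into $C$. The marginal on $V\setminus C$ is uniform, so $G$ is Markovian.

Let $H$ be complete on each $C\cup A_t$, with $C$ ordered first, and have no edges between different groups. The groups are mutually independent given $X_C$, so $H$ is Markovian. The parameter counts are
$$|\mathtt{param}(G)|=m\ell+2^{m\ell}(2^d-1)\ge(1-2^{-d})2^n,$$
$$|\mathtt{param}(H)|=2^d-1+m2^d(2^\ell-1)\le m2^{d+\ell}.$$

Now let $K$ be any Markovian DAG, and let $c\in C$. **Lemma D.1**, with $Y=\{u,c\}$, shows that every other vertex $u$ is dependent on $c$ given every set. So $G$ is adjacency-faithful, and $K$ contains its skeleton.

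With $Y=\{u,v,c\}$, the lemma shows that two members $u,v$ of one group are dependent given every set containing $c$. If they are non-adjacent in $K$, a set that d-separates them must therefore omit $c$. This yields:

$(*)$ *Two members of one group are either adjacent in $K$ or both parents of $c$ in $K$.*

If $K$ has no more edges than $G$, it has the same skeleton. By $(*)$, all edges between $V\setminus C$ and $C$ then point into $C$. So $K$ has the same unshielded colliders as $G$ and is equivalent to it. Thus $G$ is u-frugal.

For (a), take $d\ge8$, $\ell=2$ and $m=\lfloor2^d/d^2\rfloor-1$. Then $n=2m+d\le2^d$ and $2^d=O(n\log^2n)$. Hence $G$ has at least $(1-1/n)2^n$ parameters, and $H$ has at most $4m2^d=O(n^2\log^2n)$.

For (b), take $m=2$ and $d=5$, so that $n=2\ell+5$. The three points required by **Lemma D.2** are $00000$, $11100$ and $00111$, in binary notation. The DAG $G$ has $10\ell+10\le5n$ edges.

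A param-minimal DAG $K$ has at most $|\mathtt{param}(H)|\le2^{\ell+6}$ parameters, so $c$ has at most $\ell+6$ parents in $K$. At least $\ell-6$ of the $2\ell$ group members are therefore not parents of $c$. By $(*)$, each of them is adjacent to the other $\ell-1$ members of its group. Hence $K$ has at least $(\ell-6)(\ell-1)/2=(1/8-o(1))n^2$ edges. $\square$
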